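# Closed Patterns in Networks under Projected Frequency and θ-Subsumption

Claude

*Autonomous unpublished manuscript*

## Abstract

The projected frequency (minimum image support) of a pattern in a network is the least number of values taken by any of its variables. Garriga, Khardon and De Raedt showed that implication based on these projections does not support their closure operator. The operator they use instead has infinitely many closed patterns and needs a depth bound. This paper determines the patterns that are closed for projected frequency itself, for connected constant-free patterns under θ-subsumption and with no depth bound. We show that a pattern has at most one closure up to equivalence, but may have none. The closure, when it exists, is a component of an explicit finite pattern built from ordered lists of nodes. A network with $n$ nodes therefore has fewer than $2^n$ inequivalent closed patterns, each expressible with fewer than $3\,n!$ variables, and $n!$ variables can be necessary. Deciding whether a pattern has a closure is NEXPTIME-complete, and so is deciding whether the maximal frequent patterns account for all frequent ones. The smallest pattern they miss can have non-elementary size.

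## 1 Introduction

A pattern miner usually finds more frequent patterns than anyone can inspect, so it reports only the closed or the maximal ones. How well this works depends on the form of the data, as two cases illustrate.

- In a *transaction database*, an item-set is closed if no item can be added without lowering its support. Algorithms such as LCM (Uno et al., 2004) enumerate the closed sets directly.
- In a *network*, such as a citation graph, there are no transactions to count. A standard substitute (Bringmann & Nijssen, 2008) counts the nodes that each variable of the pattern can take, and uses the smallest count. Following Garriga, Khardon and De Raedt (2013), we call this the *projected frequency*.

Closed item-sets are a good summary for three reasons:

(1) There are finitely many of them.

(2) The closure of a set is unique, and is determined by the transactions it covers.

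(3) Every frequent set extends to a maximal one, so the maximal sets form a border that describes all frequent sets (Mannila & Toivonen, 1997).

Garriga et al. (2013) generalize LCM to networks using a closure that preserves the entire set of matching substitutions. Their Remark 25 shows that the projections of this set cannot be used in its place. Since each new variable changes the substitutions, their closed patterns under θ-subsumption are infinite in number, and their algorithm RelLCM2 takes a depth bound. Dries and Nijssen (2012) meet a similar difficulty when mining rooted trees under homomorphism, counting the images of the root only. They obtain closed and maximal trees after imposing constraints that make the search space finite. Condensed representations under homomorphism are also considered by Chehreghani et al. (2013).

There is, however, a definition that needs no operator: a connected pattern is closed if every strictly more specific connected pattern is less frequent (cf. Yan & Han, 2003). Which patterns of a network are closed in this sense for projected frequency, and which of (1)–(3) hold for them? We are not aware of earlier work on this question.

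We answer it for constant-free patterns under θ-subsumption, allowing predicates of any positive arity and patterns of any shape and size. Property (1) holds up to equivalence. Property (2) holds whenever a closure exists, with the smallest projection in the role of the covered transactions. Closures need not exist, and (3) already fails on two nodes. One finite object per threshold, the *list pattern*, gives both the closures and an exact test for (3). We complement this with lower bounds on the size of closures, on the depth at which a failure of (3) becomes visible, and on the complexity of the test.

The main tool is the theorem of Graham and Rothschild (1971). Using Ramsey theory to make a map depend only on the type of its argument is an established method in constraint satisfaction (Bodirsky & Pinsker, 2021). Least finite upper bounds for classes of structures are studied by Mottet (2024) and by Guzmán-Pro (2024), who calls them minimal finite factors. Zhuk (2025) applies the Hales–Jewett theorem in a related way to singleton algorithms. Our Lemma 9 follows this method, and the contribution is the description of closures that we derive from it, together with the lower bounds.

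Section 2 gives the definitions and introduces the list pattern. Section 3 characterizes closures and complete borders, Section 4 proves the lower bounds, and Section 5 concludes. No proof depends on the paragraphs marked as remarks.

## 2 Problem Definition and First Observations

All predicates have arity at least one. A *network* $\mathcal D$ is a finite nonempty set of ground atoms, called *facts*. Its constants are the *nodes*. We write $N$ for the set of nodes, $n=|N|$, $d=|\mathcal D|$ and $[k]=\{1,\dots,k\}$.

A *pattern* is a finite nonempty set of atoms whose arguments are all variables, so node and edge labels are expressed by predicates. A pattern is *connected* if it cannot be split into two nonempty parts with disjoint variables. Its *components* are its maximal connected subsets.

### 2.1 Semantics

For finite sets of atoms, $C$ *subsumes* $C'$, written $C\preceq C'$, if some map $h$ from the variables of $C$ to the terms of $C'$ satisfies $h(C)\subseteq C'$. This is θ-subsumption (Plotkin, 1970), or homomorphism, and $C'$ is the more specific of the two. Patterns are *equivalent* if each subsumes the other.

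Let $\mathrm{covers}(C)$ be the set of substitutions witnessing $C\preceq\mathcal D$, and put
$$\mathrm{proj}(C,v)=\{\theta(v)\mid \theta\in\mathrm{covers}(C)\},\qquad \mathrm{projfreq}(C)=\min_v|\mathrm{proj}(C,v)|.$$
We call $\mathrm{projfreq}(C)$ simply the frequency of $C$. For an integer $t\ge1$, the pattern is *$t$-frequent* if its frequency is at least $t$. A *bottleneck* of $C$ is a set $\mathrm{proj}(C,v)$ of size $\mathrm{projfreq}(C)$.

**Lemma 1** *(i) If $C\preceq C'$ then $\mathrm{projfreq}(C')\le\mathrm{projfreq}(C)$. (ii) If in addition the frequencies are equal, every bottleneck of $C$ is a bottleneck of $C'$. (iii) A pattern is $t$-frequent if and only if all its components are.*

*Proof.* If $h$ witnesses $C\preceq C'$, composing with $h$ gives $\mathrm{proj}(C',h(v))\subseteq\mathrm{proj}(C,v)$. This yields (i) and (ii). For (iii), substitutions for different components can be combined freely. ■

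Part (i) is our reason for excluding constants, since replacing a variable by a constant can raise the frequency.

### 2.2 Closed and Maximal Patterns

**Definition 2** Let $C$ be a connected pattern of positive frequency.

- $C$ is *closed* if every connected $C'$ with $C\preceq C'$ and the same frequency satisfies $C'\preceq C$.
- A *closure* of $C$ is a closed pattern $C'$ with $C\preceq C'$ and the same frequency.
- $C$ is *$t$-maximal* if it is $t$-frequent and every connected $t$-frequent $C'$ with $C\preceq C'$ satisfies $C'\preceq C$.

The *border at $t$ is complete* if every connected $t$-frequent pattern subsumes a $t$-maximal one.

Every $t$-maximal pattern is closed. Unlike in the item-set case, there may be none.

**Example 3** Let $\mathcal D=\{e(0,0),e(0,1),e(1,0)\}$ and consider patterns over $e$. Sending all variables to $0$ is always a substitution. Changing one variable $v$ to $1$ gives another, unless the pattern contains the loop $e(v,v)$. So the 2-frequent patterns are exactly the loop-free ones. A loop-free pattern with $k$ variables subsumes the clique on $k+1$ variables, and not conversely. Hence $e(x,y)$ has no closure, and no pattern is 2-maximal.

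### 2.3 Tables and Lists

A *table* for $C$ is a sequence $\theta_1,\dots,\theta_M$ of members of $\mathrm{covers}(C)$, called *rows*, with repetitions allowed. The *column* of $v$ is $(\theta_1(v),\dots,\theta_M(v))$, and the *value set* of $v$ is the set of entries of its column. In a *$t$-table*, every value set has size at least $t$. Thus a pattern is $t$-frequent exactly when it has a $t$-table.

**Lemma 4** *Let $C_1,C_2$ be patterns with disjoint variables, each with a table. Suppose that variables $v_1$ of $C_1$ and $v_2$ of $C_2$ have the same value set. Then the pattern obtained from $C_1\cup C_2$ by identifying $v_1$ with $v_2$ has a table in which every variable keeps its value set.*

*Proof.* Take all pairs of rows $(\theta_1,\theta_2)$ with $\theta_1(v_1)=\theta_2(v_2)$. Every row of either table occurs in such a pair. ■

We now use vectors as names of variables. Let $P_{M,t}$ consist of all atoms $p(x_1,\dots,x_r)$ such that each $x_j\in N^M$ has at least $t$ distinct entries and
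$$p(x_1(i),\dots,x_r(i))\in\mathcal D\quad\text{for all } i\in[M].$$
Sending each variable to its column shows that $C$ has a $t$-table with $M$ rows if and only if $C\preceq P_{M,t}$. In particular, every nonempty subset of $P_{M,t}$ is $t$-frequent, with a table in which the column of $x$ is $x$.

A *list* is a nonempty sequence of distinct nodes. For a vector $x$, let $\mathrm{list}(x)$ be its distinct entries in order of first occurrence. For example, $\mathrm{list}(2,3,2,1,3)=(2,3,1)$. We apply $\mathrm{list}$ to atoms argument by argument.

**Definition 5 (List pattern)** $L_t=\bigcup_{M\ge1}\mathrm{list}(P_{M,t})$.

**Lemma 6** *Every $t$-frequent pattern subsumes $L_t$. Moreover, $L_t$ has fewer than $3\,n!$ variables, and $L_t=\mathrm{list}(P_{M,t})$ for every $M\ge d$.*

*Proof.* The first claim holds because $P_{M,t}\preceq L_t$. The number of lists is $n!\sum_{j<n}1/j!<3\,n!$. Finally, an atom of any $P_{M',t}$ is a sequence of $M'$ facts with a common predicate. Its lists do not change if we delete a fact that occurred earlier in the sequence, or repeat the last fact. These operations can bring the length to any $M\ge d$. ■

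It follows that $L_t$ can be constructed in exponential time, and that it is nonempty exactly when some pattern is $t$-frequent.

**Remark 7** Using sets in place of lists would give part of the power-set structure of Feder and Vardi (1998), which underlies arc consistency. Here the order is needed. For $\mathcal D=\{e(0,1),e(1,0)\}$, the pattern $L_2$ is a 2-cycle on the lists $(0,1)$ and $(1,0)$, and it is 2-frequent. Forgetting the order turns it into a loop, which does not occur in $\mathcal D$.

## 3 Projected Frequency: the List Closure

We first show that no finite upper bound on the frequent patterns is more general than $L_t$. Call a map $f:[M]\to[k]$ *rigid* if it is onto and $\min f^{-1}(1)<\dots<\min f^{-1}(k)$. Rigid maps correspond to partitions of $[M]$ into $k$ blocks, and they are closed under composition. We use the following form of the dual Ramsey theorem.

**Theorem 8 (Graham & Rothschild, 1971)** *For all positive integers $k\le m$ and $c$ there is an $M$ with the following property. For every coloring of the rigid maps $[M]\to[k]$ with $c$ colors, there is a rigid $g:[M]\to[m]$ such that all maps $f\circ g$, with $f:[m]\to[k]$ rigid, have the same color.*

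If $m\ge n$, one $M$ and one $g$ can serve all $k\le n$ at once. To see this, let $M_0=m$, let $M_k$ be the number given for $(k,M_{k-1},c)$, and put $M=M_n$. Apply the theorem for $k=n,\dots,1$ in turn, each time to the coloring induced by the maps already found, and compose the maps.

**Lemma 9** *Let $K\subseteq L_t$, and let $P_M[K]$ be the set of atoms $a\in P_{M,t}$ with $\mathrm{list}(a)\in K$. If $U$ is a finite set of atoms and $P_M[K]\preceq U$ for every $M$, then $K\preceq U$.*

*Proof.* View a list of length $k$ as an injection $\ell:[k]\to N$. A vector $x$ has $\mathrm{list}(x)=\ell$ exactly when $x=\ell\circ f$ for a rigid $f$. Consequently $\mathrm{list}(x\circ g)=\mathrm{list}(x)$ for every rigid $g$.

Let $U$ have $u$ terms. Put $m=\max(d,n)$ and $c=(u+1)^{n!}$, and take $M$ as above. Let $h$ witness $P_M[K]\preceq U$, and extend $h$ to all of $N^M$ by a dummy value. For $k\le n$, color a rigid map $f:[M]\to[k]$ by the function
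$$\ell\mapsto h(\ell\circ f)$$
on the lists of length $k$. There are at most $c$ colors for each $k$. We obtain a rigid $g:[M]\to[m]$ such that, for $x\in N^m$, the value $h(x\circ g)$ depends only on $\mathrm{list}(x)$. Define $h^*(\mathrm{list}(x))=h(x\circ g)$.

By Lemma 6, each atom of $K$ equals $\mathrm{list}(p(x_1,\dots,x_r))$ for some atom $p(x_1,\dots,x_r)$ of $P_{m,t}$. The atom $p(x_1\circ g,\dots,x_r\circ g)$ belongs to $P_{M,t}$ and has the same lists, so it belongs to $P_M[K]$. Its image under $h$ is in $U$, and this is the image of the given atom under $h^*$. ■

Taking $K=L_t$ and using Lemma 6 gives the following.

**Corollary 10** *A finite set of atoms $U$ is subsumed by all $t$-frequent patterns if and only if $L_t\preceq U$.*

Closures come from single components of the list pattern. Fix an order on $N$, and let $\ell_S$ be the increasing list of a nonempty set $S\subseteq N$.

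**Definition 11** If the variable $\ell_S$ occurs in $L_{|S|}$, then $K_S$ is the component of $L_{|S|}$ that contains it. Otherwise $K_S$ is undefined.

**Lemma 12** *If a connected pattern $C$ has a nonempty bottleneck $S$, then $K_S$ is defined and $C\preceq K_S$.*

*Proof.* Let $S=\mathrm{proj}(C,v)$. Form a table whose first $|S|$ rows give $v$ the elements of $S$ in increasing order, and append all of $\mathrm{covers}(C)$. This is an $|S|$-table. Sending each variable to the list of its column witnesses $C\preceq L_{|S|}$ and sends $v$ to $\ell_S$. Since $C$ is connected, its image lies in $K_S$. ■

The next lemma gives the converse for closed patterns. The idea is that anything needed to force $K_S$ can be attached to $C$ without lowering its frequency.

**Lemma 13** *If $C$ is closed and $S$ is a bottleneck of $C$, then $K_S\preceq C$.*

*Proof.* Put $t=|S|$. By Lemma 9, it suffices to show that $Q\preceq C$ for every $M$ and every component $Q$ of $P_M[K_S]$. Choose a variable $x$ of $Q$. Since $K_S$ is connected, there are lists $\ell_0=\ell_S,\ell_1,\dots,\ell_k=\mathrm{list}(x)$ such that consecutive lists occur together in an atom of $K_S$.

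We construct connected patterns $C_0,\dots,C_k$ containing $C$. Each $C_j$ has a $t$-table and a variable $v_j$ whose value set is the set of entries of $\ell_j$. Start with $C_0=C$, the table of all its substitutions, and a variable $v_0$ with $\mathrm{proj}(C,v_0)=S$.

Given $C_j$, choose an atom $p(x_1,\dots,x_r)$ of $P_{d,t}$ and positions $i,i'$ with $\mathrm{list}(x_i)=\ell_j$ and $\mathrm{list}(x_{i'})=\ell_{j+1}$. The atom $p(y_1,\dots,y_r)$, on fresh distinct variables, has a $t$-table with columns $x_1,\dots,x_r$. Add this atom to $C_j$, identify $y_i$ with $v_j$, and put $v_{j+1}=y_{i'}$. Lemma 4 supplies the required table for $C_{j+1}$.

Finally, add a fresh copy of $Q$ to $C_k$ and identify $x$ with $v_k$. These variables have the same value set, so Lemma 4 applies again. The resulting pattern $C'$ is connected and $t$-frequent, and both $C$ and $Q$ subsume it. Its frequency is exactly $t$ by Lemma 1(i). As $C$ is closed, $Q\preceq C'\preceq C$. ■

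Together, the two lemmas give the main result.

**Theorem 14** *Let $C$ be a connected pattern of positive frequency and let $S$ be any bottleneck of $C$. Then $C$ has a closure if and only if $\mathrm{projfreq}(K_S)=|S|$. In that case $K_S$ is a closure of $C$, and every closure of $C$ is equivalent to it.*

*Proof.* Let $C'$ be a closure of $C$. By Lemma 1(ii), $S$ is a bottleneck of $C'$. Lemmas 12 and 13 show that $C'$ is equivalent to $K_S$, so $\mathrm{projfreq}(K_S)=|S|$.

Conversely, suppose that $\mathrm{projfreq}(K_S)=|S|$. We have $C\preceq K_S$, so it remains to show that $K_S$ is closed. Let $C'$ be connected, of frequency $|S|$, with $K_S\preceq C'$. Then $C\preceq C'$, so $S$ is a bottleneck of $C'$. Lemma 12 gives $C'\preceq K_S$. ■

**Example 15** The failure in Example 3 does not depend on loops in the data. Let $\mathcal D$ be the undirected triangle on $1,2,3$ with an extra edge between $1$ and $4$. The pattern $e(x,y)$ has frequency 4 and bottleneck $N$. Writing $ij$ for the fact $e(i,j)$, we obtain three atoms of $K_N$:

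| sequence of facts | atom of $K_N$ |
|---|---|
| 12, 23, 31, 41, 14 | $e((1,2,3,4),(2,3,1,4))$ |
| 23, 31, 12, 41, 14 | $e((2,3,1,4),(3,1,2,4))$ |
| 31, 12, 23, 41, 14 | $e((3,1,2,4),(1,2,3,4))$ |

These form a cycle of length three, whose variables cannot take the value 4. Hence $\mathrm{projfreq}(K_N)<4$, and $e(x,y)$ has no closure.

We can now enumerate the closed patterns with no depth bound. As in LCM, duplicates are avoided without storing earlier output. Fix a linear order on the subsets of $N$.

```
ListClosed(input: threshold t)
1  for all S ⊆ N with |S| ≥ t such that K_S is defined
2      compute the bottlenecks of K_S
3      if S is the first of them then output K_S
```

**Theorem 16** *ListClosed outputs only closed $t$-frequent patterns, and exactly one from each equivalence class of them. Up to equivalence, there are at most $\binom nk$ closed patterns of frequency $k$ and at most $2^n-1$ in all, each with fewer than $3\,n!$ variables.*

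*Proof.* If $S$ is a bottleneck of $K_S$, then $\mathrm{projfreq}(K_S)=|S|$, and Theorem 14 with $C=K_S$ shows that $K_S$ is closed. Equivalent patterns have the same bottlenecks by Lemma 1, so the outputs for different sets are inequivalent. A closed $t$-frequent pattern with first bottleneck $S$ is equivalent to $K_S$, which is therefore output. The bounds follow by counting the sets $S$ and from Lemma 6. ■

**Remark 17** These patterns are among those found by RelLCM2. Let $C$ be closed, with the fewest atoms in its equivalence class. Every witness of $C\preceq C$ then maps $C$ onto itself, and so permutes its variables. The range-restricted closure $C'\supseteq C$ of Garriga et al. has the same variables and substitutions as $C$, so $C'\preceq C$. The witness is a permutation, which forces $C'=C$. A depth bound of $3\,n!$ variables is thus enough for RelLCM2 to reach all the frequent closed patterns of this paper.

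The list pattern also settles property (3). Condition (c) below is of separate interest, because miners such as GraMi (Elseidy et al., 2014) search for just enough substitutions to certify the threshold.

**Theorem 18** *Suppose that some pattern is $t$-frequent. The following are equivalent.*

*(a) The border at $t$ is complete.*

*(b) Some $t$-frequent pattern $U$, not necessarily connected, is subsumed by all $t$-frequent patterns.*

*(c) There is an $M$ such that every $t$-frequent pattern has a $t$-table with $M$ rows.*

*(d) $L_t$ is $t$-frequent.*

*Proof.* (a)⇒(b). By Theorem 16 there are finitely many $t$-maximal patterns up to equivalence. Let $U$ be their disjoint union and apply Lemma 1(iii).

(b)⇒(c). A $t$-table for $U$ gives, by composition, a $t$-table with the same number of rows for every $C\preceq U$.

(c)⇒(d). All $t$-frequent patterns subsume $P_{M,t}$, so $L_t\preceq P_{M,t}$ by Corollary 10. Since $P_{M,t}$ is $t$-frequent, so is $L_t$.

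(d)⇒(a). A connected $t$-frequent $C$ subsumes some component of $L_t$. Among these components choose $K$ maximal under $\preceq$. It is $t$-frequent by (d). If $K\preceq C'$ with $C'$ connected and $t$-frequent, then $C'\preceq K'$ for some component $K'$. The choice of $K$ gives $K'\preceq K$, and hence $C'\preceq K$. So $K$ is $t$-maximal. ■

## 4 Lower Bounds: Size, Depth and Complexity

### 4.1 Size

The count in Theorem 16 is exact in the worst case, and the size bound is tight within a factor of three.

**Proposition 19** *Let $n\ge2$. (i) Some network with $n$ nodes has $2^n-1$ inequivalent closed patterns. (ii) In some network with $n$ nodes and two binary predicates, a single atom has a closure, and all its closures have at least $n!$ variables.*

*Proof.* (i) Take the facts $p_i(j)$ for $0\le i\le n$, $j\in[n]$ and $i\ne j$. Connected patterns over these predicates have one variable. For each nonempty $S\subseteq[n]$, the pattern $\{p_i(x)\mid i\notin S\}$ is closed and has bottleneck $S$.

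(ii) Let $\alpha,\beta$ generate the symmetric group on $N=[n]$, and take the facts $p(i,\alpha(i))$ and $q(i,\beta(i))$. The lists of length $n$ are the permutations $\ell$, and $L_n$ consists of the atoms $p(\ell,\alpha\circ\ell)$ and $q(\ell,\beta\circ\ell)$. It is connected, so $K_N=L_n$. The substitutions $\ell\mapsto\ell(i)$, for $i\in[n]$, form an $n$-table. By Theorem 14, $L_n$ is the closure of $p(x,y)$.

Any witness $h$ of $L_n\preceq L_n$ commutes with left multiplication by $\alpha$ and $\beta$, and hence by every permutation. So $h$ is a bijection. If $C$ is equivalent to $L_n$, a witness of $L_n\preceq C$ must therefore be injective. ■

### 4.2 Depth

One might try to test a border by mining to a large depth and checking that everything found subsumes a maximal pattern. The next result shows that no elementary depth is enough. Define
$$b_0=4,\qquad b_{i+1}=\binom{b_i}{\lfloor b_i/2\rfloor}\ \ge\ \frac{2^{b_i}}{b_i+1}.$$
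The proof uses the shift graphs of Erdős and Hajnal (1968) and the arc-coloring argument of Harner and Entringer (1972) and Poljak and Rödl (1981).

**Theorem 20** *For every $s\ge2$ there is a directed graph (with loops) on $2^{s+2}$ nodes such that, for $t=2^{s+1}$:*

*(i) the 4-clique, with edges in both directions, is a $t$-maximal pattern;*

*(ii) every $t$-frequent pattern with at most $b_s/(s+1)$ variables subsumes it;*

*(iii) the border at $t$ is not complete.*

*Proof.* The network is the disjoint union of two graphs with $t$ nodes each. The first, $T$, is the complete 4-partite graph with equal parts and edges in both directions. The second is the de Bruijn graph $B$. Its nodes are the bit strings $w_0\dots w_s$, and $e(w,w')$ holds when $w_{i+1}=w'_i$ for $0\le i<s$.

Give each variable $v$ of a pattern $C$ over $e$ the *slots* $(v,0),\dots,(v,s)$. Let $\approx$ be the least equivalence relation with $(u,i+1)\approx(v,i)$ whenever $e(u,v)\in C$ and $0\le i<s$. Substitutions into $B$ correspond to assignments of bits to the classes of $\approx$. Call $C$ *spread* if, for each variable, its $s+1$ slots lie in different classes. Thus every variable can take every value in $B$ exactly when $C$ is spread.

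If $C$ is 4-colorable, every variable can take every value in $T$. Otherwise $C$ has no substitution into $T$. A connected pattern maps wholly into $B$ or wholly into $T$, so it is $t$-frequent if and only if it is 4-colorable or spread.

(i) A pattern subsumed by the 4-clique contains atoms $e(u,v)$ and $e(v,u)$. Then $(u,2)\approx(v,1)\approx(u,0)$, so it is not spread. If it is connected and $t$-frequent, it is therefore 4-colorable, which means that it subsumes the 4-clique.

(ii) Let $W_j$ be the set of sequences $(a_0,\dots,a_j)$ over $[b_s]$ whose consecutive entries differ. For $0\le j\le s$ we construct $\chi_j:W_j\to[b_{s-j}]$ such that
$$\chi_j(a_0,\dots,a_j)\neq\chi_j(a_1,\dots,a_{j+1})\quad\text{for all }(a_0,\dots,a_{j+1})\in W_{j+1}.$$
Let $\chi_0$ be the identity. Given $\chi_{j-1}$, identify its $b_{s-j+1}$ possible values with the subsets of $[b_{s-j}]$ of size $\lfloor b_{s-j}/2\rfloor$, and put
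$$\chi_j(a_0,\dots,a_j)=\min\big(\chi_{j-1}(a_0,\dots,a_{j-1})\setminus\chi_{j-1}(a_1,\dots,a_j)\big).$$
The two sets are distinct and of equal size, so the difference is nonempty. This value lies outside $\chi_{j-1}(a_1,\dots,a_j)$, whereas $\chi_j(a_1,\dots,a_{j+1})$ lies inside it, as required.

A spread pattern with at most $b_s/(s+1)$ variables has at most $b_s$ classes. Number them, and color each variable by $\chi_s$ of the sequence of classes of its slots. This is a proper 4-coloring. Hence every component of a $t$-frequent pattern of this size is 4-colorable.

(iii) Suppose that $U$ is as in Theorem 18(b). A pattern with a loop is neither 4-colorable nor spread, so $U$ has no loop. Consider the pattern with atoms
$$e((a_0,\dots,a_s),(a_1,\dots,a_{s+1})),\qquad 1\le a_0<\dots<a_{s+1}\le M.$$
The map sending the slot $(a,i)$ to $a_i$ is constant on classes, so all components of this pattern are spread. It therefore subsumes $U$. The witness colors increasing $(s+1)$-tuples by variables of $U$, and we color any unused tuples arbitrarily. For large $M$, Ramsey's theorem gives $s+2$ numbers all of whose increasing $(s+1)$-tuples have one color. This puts a loop in $U$, a contradiction. ■

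For $s=4$ the network has 64 nodes and $b_4=\binom{184756}{92378}$. One maximal pattern then accounts for every frequent pattern with up to $10^{55000}$ variables, and the border is still incomplete.

### 4.3 Complexity

Despite Theorem 20, completeness can be decided at a much lower cost. For the matching lower bound we use the *product homomorphism problem*: given directed graphs $A_1,\dots,A_m,B$, is there a homomorphism from the direct product $A_1\times\dots\times A_m$ to $B$? It is NEXPTIME-complete (ten Cate & Dalmau, 2015, extending Willard, 2010). We write $G\to H$ when there is a homomorphism from $G$ to $H$.

**Theorem 21** *The following problems are NEXPTIME-complete:*

*(1) given $\mathcal D$ and $t$, decide whether the border at $t$ is complete;*

*(2) given $\mathcal D$ and a connected pattern $C$ of positive frequency, decide whether $C$ has a closure.*

*Both remain hard for networks with two binary predicates, and (2) remains hard when $C$ is a single atom.*

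*Proof.* A $t$-frequent pattern with $k$ variables has a $t$-table with at most $kt$ rows. For (1), construct $L_t$, accept if it is empty, and otherwise guess and check such a table for it (Theorem 18). For (2), compute a bottleneck $S$ by exhaustive search, then guess and check an $|S|$-table for $K_S$. This suffices by Theorem 14, since $C\preceq K_S$ already gives $\mathrm{projfreq}(K_S)\le|S|$. Both procedures take exponential time.

For hardness, take an instance $A_1,\dots,A_m,B$ with nonempty vertex sets, and let $A$ be the product. We may assume that $A$ has no loop. Indeed, it has one exactly when every $A_i$ does, and then the answer is yes exactly when $B$ has a loop.

*The network.* Put $t=m+2$. Let $A_0$ be $B$ with a new vertex $o$ joined in both directions to every vertex, itself included. The network has disjoint parts $\mathcal D_0,\dots,\mathcal D_m$.

- Part $\mathcal D_i$ has $t$ copies of each vertex of $A_i$, called *ordinary* nodes. For each edge $(a,a')$ of $A_i$, the predicate $e$ holds from every copy of $a$ to every copy of $a'$.
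- Part $\mathcal D_i$ has a *hub* $z_i$, with $q(z_i,y)$ for every ordinary node $y$ of $\mathcal D_i$.
- Part $\mathcal D_0$ has a second hub $z_*$, with $q(z_*,y)$ for every copy $y$ of a vertex of $B$.

The set $Z$ of hubs has size $t$.

*Its frequent patterns.* Call a connected pattern over $e,q$ *typed* if it has a $q$-atom, and the variables occurring as first arguments of $q$ occur in no other position. These variables are its hubs and the others are ordinary. Every connected pattern with a $q$-atom and positive frequency is typed. Let $G(C)$ be the graph of $e$-atoms on the ordinary variables of $C$, and let $G(C,z)$ be its subgraph induced by $\{y\mid q(z,y)\in C\}$. We claim that

> $(*)$ a typed pattern $C$ is $t$-frequent if and only if $G(C)\to A$ and $G(C,z)\to B$ for every hub $z$ of $C$. In that case its frequency is $t$ and $Z$ is a bottleneck.

Sending all hubs to $z_0$ and the ordinary variables to arbitrary copies of $o$ always gives a substitution. So ordinary variables have at least $t$ values, and $z_0\in\mathrm{proj}(C,z)\subseteq Z$ for each hub $z$. For $i\ge1$, connectedness shows that $z_i\in\mathrm{proj}(C,z)$ exactly when $G(C)\to A_i$. Finally, $z_*\in\mathrm{proj}(C,z)$ exactly when $G(C,z)\to B$, since such a homomorphism extends by sending the other ordinary variables to a copy of $o$ and the other hubs to $z_0$. This proves $(*)$. In particular, the atom $q(z,y)$ has frequency $t$ and bottleneck $Z$.

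*If $A\to B$.* Let $U_1$ consist of $A$, written with $e$-atoms, and one hub linked by $q$ to all its vertices. By $(*)$, $U_1$ has frequency $t$ and is subsumed by every $t$-frequent typed pattern. So it is a closure of $q(z,y)$. The remaining connected $t$-frequent patterns have only $e$-atoms, and they subsume the $t$-frequent pattern $e(y,y)$. The disjoint union of $U_1$ and $e(y,y)$ satisfies Theorem 18(b), so the border is complete.

*The converse.* Suppose that the border is complete or that $q(z,y)$ has a closure. Then some $t$-frequent pattern $U$ is subsumed by all $t$-frequent typed patterns. In the first case this is Theorem 18(b). In the second, take $U=K_Z$ and use Lemma 12 and Theorem 14.

Let $A$ have $k$ vertices and let $U$ have $u$ variables. Form a pattern from $R=k\,u^k$ disjoint copies of $A$. For every injection $\iota$ from the vertices of $A$ to $[R]$, add a hub $z_\iota$ linked, for each vertex $a$, to $a$ in copy number $\iota(a)$. Every component of this pattern is typed, and its graph maps to $A$. The neighbors of a hub lie in different copies and $A$ has no loop, so they induce no edge. By $(*)$ all components are $t$-frequent. Hence the pattern subsumes $U$ through some map $h$.

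By the pigeonhole principle, $h$ restricts to the same map $h_0$ on $k$ of the copies. Choose $\iota$ with these copies as its range, and let $U'$ be the component of $U$ containing $h(z_\iota)$. Then $h_0$ is a homomorphism from $A$ to $G(U',h(z_\iota))$. Since $U'$ is typed and $t$-frequent, $(*)$ gives $A\to B$. ■

## 5 Discussion

Table 1 places the results beside those of Garriga et al. (2013). Under object identity in a database of many interpretations, they found that closures are not unique. Projected frequency under θ-subsumption has the opposite defect, since closures are unique but may fail to exist.

| Data and matching | Closure preserves | Closure of a pattern | Source |
|---|---|---|---|
| Many interpretations, object identity | covered interpretations | not unique | Garriga et al. |
| Many interpretations, θ-subsumption | covered interpretations | unique; finitely many closed patterns | Garriga et al. |
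| Network, θ-subsumption | all substitutions | unique; infinitely many closed patterns | Garriga et al. |
| Network, θ-subsumption, connected constant-free patterns | projected frequency | unique if it exists; fewer than $2^n$ closed patterns | Theorems 14 and 16 |

Table 1: Closures in four settings. In the second and fourth rows, patterns are taken up to equivalence.

These results remove the depth bound in principle. They do not supply the tractable semantics that Garriga et al. ask for, and Section 4 shows that closure by projected frequency cannot be one on arbitrary networks. Restricted classes of networks may behave better. Our hardness proof uses a growing threshold and two predicates, so the complexity remains open for a fixed threshold and for simple undirected graphs. We have also not treated the negative border, that is, the question of when a network has finitely many most general infrequent patterns.
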